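# Independent selections from dependent covariates: the distribution of the screened set in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hypothesis testing sure independence screening (HT-SIS) ranks $d$ covariates by ANOVA statistics computed on windows of $p$ neighboring observations. We show that these statistics remove the dependence between the covariates. The screened set is close in total variation to the set obtained by thresholding independent normal variables. For fixed $p$ and $\log d=o(n^{1/3})$, the number of false positives is asymptotically Poisson, even for Gaussian covariates whose correlations are all as large as $1-n^{-2/3}$. Heteroscedasticity and interactions are allowed, and the only condition on the design concerns pairs of covariates. For every design, the conditions under which the null tail probabilities factor into normal tails are also shown to be necessary. In a smaller range of dimensions we obtain the asymptotically exact sure screening probability, and we show that the false discovery proportion of the Benjamini–Hochberg rule has the same limiting behavior as under independence.

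**Keywords and phrases:** ANOVA, false discovery proportion, moderate deviations, nonparametric regression, Stein's method, sure independence screening.

## 1. Introduction

When a regression has far more predictors than observations, the analysis often starts by discarding those with small marginal utility. Fan and Lv (2008) [13] showed that, in linear models, such a step can keep all active predictors with high probability. Nonparametric versions followed, among them Fan, Feng and Song (2011) [11] and Li, Zhong and Zhu (2012) [18]. These results do not give the distribution of the selected set, which is what one needs in order to choose a threshold.

Zambom and Akritas (2018) [25] proposed ranking the covariates by the lack-of-fit statistic of [23, 24]. Following Zhao and Li (2012) [27], they put the threshold at the normal quantile that should let $r$ false positives through. Their bound on the expected number of false positives is $r+Cdn^{-3/10}$, whose second term dominates once $d\gg rn^{3/10}$.

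Even an exact expectation would leave the problem of dependence. For normal statistics with a fixed positive common correlation, the same threshold gives no false positives with probability tending to one, and occasionally gives a great many. See Efron (2007) [10] for the practical effects of correlation. It can also make the Benjamini–Hochberg rule [1] exceed its level, as shown by Dobriban (2026) [9]. Available remedies assume weak dependence [8, 20], estimate latent factors [12], or use knockoffs or data splitting [16, 19].

In this paper we prove that HT-SIS needs no such remedy. Its statistic for $X_k$ is built from pairs of observations that are neighbors in $X_k$. Unless $X_l$ is nearly determined by $X_k$, few of these pairs are also neighbors in $X_l$. We show that this makes the statistics independent far into the tails, and jointly over exponentially many covariates. Each covariate is selected as if by its own coin toss, with an explicit probability. No sparsity, mixing, eigenvalue or factor condition is imposed, and the covariance matrix may be singular.

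The closest earlier results are the following. Chatterjee, Niu and Bhattacharya (2026) [5] prove asymptotic normality of one self-normalized nearest neighbor statistic under the same null hypothesis. Fang and Koike (2023) [14] give moderate deviations for a quadratic form, which cover the leading term of one null statistic after conditioning on its covariate. That argument does not extend to several covariates, since the response need not have constant mean given two of them. Zhang (2023) [26] found that the two directions of Chatterjee's rank correlation are asymptotically independent for a pair of independent variables. Olivares, Olma and Wilhelm [21] control the familywise error of many such correlations under unrestricted dependence. Their statistics all sort the sample by the same variable, and the dependence is handled by a bootstrap. Our proof uses Stein's method, borrowing the use of one-observation differences from [6] and the route from Stein identities to relative errors from [7].

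Section 2 introduces the statistic and a measure of overlap between covariates. Section 3 contains the independence theorems and a converse. Section 4 applies them to the choice of the threshold, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. The model and preliminary results

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_d)$ has continuous marginal distribution functions $F_k$. Write $X_{ki}$ for the $i$-th observation of $X_k$, and put $U_{ki}=F_k(X_{ki})$ and $L=\log(nd)$. The motivating model is $Y=m(\mathbf X_{I_0})+\sigma(\mathbf X)\epsilon$, with active set $I_0$, but we use no structure beyond the conditions of Section 3. Define

$$m_k(x)=E(Y\mid X_k=x)-EY,\qquad \sigma_k^2(x)=\operatorname{Var}(Y\mid X_k=x),\qquad s_k^2=Em_k^2(X_k).$$

As in the hypotheses tested in [25], covariate $k$ is *null* if $s_k=0$. The set of null covariates is $\mathcal N$.

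Let $p$ be odd, with $3\le p\le n/20$. Arrange the observations on a cycle in the order of $X_k$, and let $\operatorname{dist}_k(i,j)$ be the number of steps between $i$ and $j$ along the shorter arc. Define

$$A^k_{ij}=\big(1-\operatorname{dist}_k(i,j)/p\big)_+\quad(i\ne j),\qquad A^k_{ii}=0. \tag{1}$$

Each row of $A^k$ has sum $p-1$ and sum of squares $a_p=(p-1)(2p-1)/(3p)$.

The statistic of [25] is $T_k=MST_k-MSE_k$ in the one-way ANOVA whose $n$ cells are the windows of $p$ consecutive observations. We complete the windows at the two ends cyclically. With $e_i=Y_i-\bar Y$, the squared cell means of $e$ sum to $(e^Te+e^TA^ke)/p$, and hence

$$T_k=\frac{np-1}{n(n-1)(p-1)}\,e^TA^ke+\frac{e^Te}{n(n-1)}. \tag{2}$$

We work with the standardized form

$$Z_k=\frac{e^TA^ke}{\hat V_k^{1/2}},\qquad \hat V_k=2\sum_{i,j}(A^k_{ij})^2e_i^2e_j^2,$$

where $0/0=0$. This standardization needs no smoothness of $\sigma_k$. Remark 1 covers the one used in [25].

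Put $m_{ki}=m_k(X_{ki})$ and $\xi_{ki}=Y_i-EY-m_{ki}$, and let $V_k=\operatorname{Var}(\xi_k^TA^k\xi_k)$. The noise part and the noncentrality of $Z_k$ are

$$Q_k=\frac{\xi_k^TA^k\xi_k}{\sqrt{V_k}},\qquad \mu_k=\frac{E\sum_{i,j}A^k_{ij}m_{ki}m_{kj}}{\sqrt{V_k}}=\frac{n(p-1)}{\sqrt{V_k}}\Big(s_k^2-\frac{\beta_k}2\Big). \tag{3}$$

Here $\beta_k=(p-1)^{-1}E\sum_jA^k_{1j}(m_{k1}-m_{kj})^2$ measures the variation of $m_k$ within a window.

Let $|\cdot|_\circ$ denote distance to the nearest integer. The *overlap* of two covariates is

$$\delta_{kl}=P\big(|U_{l1}-U_{l2}|_\circ\le p/n\ \big|\ |U_{k1}-U_{k2}|_\circ\le p/n\big).$$

**Lemma 1.** *For an absolute constant $c$,*

$$P(A^k_{12}A^l_{12}>0)\le c\,\delta_{kl}\,p/n,\qquad E(A^k_{12}A^l_{12})\ge c^{-1}\delta_{kl}\,p/n .$$

*If $(X_k,X_l)$ has copula density $c_{kl}$, then $\delta_{kl}\le 2(p/n)\iint c_{kl}^2$.*

For a Gaussian copula with correlation $\rho$, the integral is $1/(1-\rho^2)$. Discrete covariates can be included by breaking ties with independent uniform variables. For two such covariates the integral is at most the number of levels.

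**Lemma 2.** *If $s_k<\infty$, then $\mu_k\ge0$. If $m_k$ is $\Lambda$-Lipschitz as a function of $F_k(x)$, then $\beta_k\le s_k^2+c\Lambda^2(p/n)^2$ for an absolute constant $c$. If $m_k$ has total variation $\Lambda$, then $\beta_k\le2\Lambda^2p/n$.*

## 3. The screened set and main results

The screened set is $\hat I(t)=\{k:Z_k>t\}$. We study it within a set $J$ of covariates, and assume nothing about the covariates outside $J$. For some $B\ge1$ and all $k\in J$, consider the conditions

$$C1:\quad |Y-EY|\le B\ \text{ and }\ \sigma_k^2(X_k)\ge1\ \text{ almost surely},$$

$$C2:\quad \beta_k\le s_k^2+B\sqrt{L/(np)} .$$

Since $Z_k$ is scale invariant, the value 1 in C1 is a normalization. Unbounded errors are treated in Remark 2. By Lemma 2, C2 holds for Lipschitz $m_k$ if $p=O((n^3L)^{1/5})$, and for $m_k$ of bounded variation if $p=O((nL)^{1/3})$.

Let $\delta$ be the largest $\delta_{kl}$ over distinct $k,l\in J$, with $\delta=0$ if $|J|=1$. There are two settings.

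**(N)** $J\subseteq\mathcal N$ and C1 holds. Put $\omega=L\delta+(L^3p/n)^{1/2}$.

**(A)** $J$ is arbitrary and C1, C2 hold. Put $\omega=L\delta+(L^7p/n)^{1/4}$.

For example, let $p$ be fixed and let the covariates be Gaussian, with absolute correlations at most $1-n^{-2/3}$. Then $\omega\to0$ if $\log d=o(n^{1/3})$ in (N), and if $\log d=o(n^{1/7})$ in (A).

Fix $a\ge2$. *With high probability* means with probability at least $1-e^{-ML}$, for any prescribed constant $M$. Constants $C$, and those implied by $O(\cdot)$, are at most $c_1B^{c_2}$, where $c_1,c_2$ depend only on $a$ and $M$.

Let $Q=(Q_k)_{k\in J}$ and $S_{ki}=(A^k\xi_k)_i$. Let $\Delta_{ki}$ be the decrease in $\xi_k^TA^k\xi_k$ when observation $i$ is deleted and (1) is recomputed. Put

$$b_{ki}=\xi_{ki}S_{ki}/\sqrt{V_k},\qquad D_{il}=\Delta_{li}/\sqrt{V_l},\qquad D_i=(D_{il})_{l\in J}.$$

The next lemma gives an approximate Stein identity for $Q$, with the identity as covariance matrix.

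**Lemma 3.** *Under C1, for every bounded measurable $F$,*

$$Q_k=\sum_ib_{ki},\qquad E[b_{ki}F(Q-D_i)]=0. \tag{4}$$

*Put $\varepsilon=C\{L\delta+(L^3p/n)^{1/2}\}$ with $C$ large. If $\varepsilon\le1$, then $\sum_i|b_{ki}|\le e^L$ and, with high probability, for all $i$ and all $k,l,l'\in J$,*

$$\Big|\sum_ib_{ki}D_{il}-1\{k=l\}\Big|\le\frac{\varepsilon}{L},\qquad \sum_i|b_{ki}D_{il}D_{il'}|\le\frac{\varepsilon}{L^{3/2}},\qquad |D_{il}|\le\frac{\varepsilon}{\sqrt L}. \tag{5}$$

**Lemma 4.** *Let $[z]$ be $z$ truncated to $[-(a+1)\sqrt L,(a+1)\sqrt L]$. In either setting, if $\omega\le1/C$, then with high probability*

$$\max_{k\in J}\big|[Z_k]-[\mu_k+Q_k]\big|\le C\omega/\sqrt L .$$

Write $\bar\Phi=1-\Phi$ for the standard normal tail and $\varphi$ for its density.

**Theorem 1.** *In either setting, suppose $\omega\le1/C$. For every $K\subseteq J$ with $|K|\le a$, and all $|t_k|\le a\sqrt L$,*

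$$\left|\frac{P(Z_k>t_k\text{ for all }k\in K)}{\prod_{k\in K}\bar\Phi(t_k-\mu_k)}-1\right|\le C\omega^{1/3}. \tag{6}$$

The main result treats all the covariates in $J$ at once.

**Theorem 2.** *In either setting, let $|t|\le a\sqrt L$, and put*

$$r=1+\sum_{k\in J}\bar\Phi(t-\mu_k),\qquad \vartheta=(r^6\omega)^{1/4}.$$

*The data can be coupled with mutually independent variables $Z_k^*\sim N(\mu_k,1)$, $k\in J$, so that with probability at least $1-C\vartheta$,*

$$\hat I(t)\cap J=\{k\in J:Z_k^*>t\},$$

*and every $k$ in this set satisfies $|Z_k\wedge a\sqrt L-Z_k^*\wedge a\sqrt L|\le C\vartheta/(r\sqrt L)$.*

*In particular, $\hat I(t)\cap J$ is within total variation distance $C\vartheta$ of the random set that contains each $k\in J$ independently with probability $\bar\Phi(t-\mu_k)$.*

The limiting law involves only the bivariate distributions of the pairs $(X_k,Y)$. The next theorem shows that neither term of $\omega$ in setting (N) can be weakened in Theorem 1, whatever the design.

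**Theorem 3.** *Let $p=o(n)$ and $d\ge2$, and let the law of $\mathbf X$ vary arbitrarily with $n$. Let $Y$ be uniform on $\{-1,1\}$ and independent of $\mathbf X$, so that (N) holds with $J=\{1,\dots,d\}$. The left side of (6) tends to zero uniformly over $|K|\le2$ and $|t_k|\le2\sqrt L$ if and only if*

$$L\delta\to0\qquad\text{and}\qquad L^3p/n\to0 .$$

The first condition plays the role of Berman's condition for Gaussian extremes [3], with overlap in place of correlation.

**Remark 1.** The standardization in [25] is $\sqrt n\,T_k/\sqrt{\hat v_k}$, where, with the responses sorted by $X_k$,

$$\hat v_k=\frac{2p(2p-1)}{3(p-1)}\hat\tau_k,\qquad \hat\tau_k=\frac1{4(n-3)}\sum_{j=2}^{n-2}(Y_j-Y_{j-1})^2(Y_{j+2}-Y_{j+1})^2 .$$

If $m_k$ and $\sigma_k^2$ have total variation at most $B$ for $k\in J$, then Lemma 4 holds for this statistic too, as shown at the end of its proof. So do Theorems 1 and 2 and the results of Section 4.

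**Remark 2.** Suppose that, in place of C1, $\sigma_k^2\ge2$ and $E(e^{|Y-EY|/c}\mid X_k)\le2$ for a constant $c$. This covers Gaussian errors with bounded $m$ and $\sigma$. Truncate $Y-EY$ at a large multiple of $\log n$. The sample changes with probability at most $n^{-2}$, whatever $d$ is, and $m_k$ and $\sigma_k^2$ change uniformly by $O(n^{-2})$. The proof for setting (N) uses only $|m_k|\le1/n$. Hence Theorem 2 holds with $C$ multiplied by a power of $\log n$, and with $\mu_k$ computed from the truncated response.

## 4. The choice of the threshold

Let $\pi_0=|\mathcal N|/d$. We first consider the rule of [25, 27], which aims at $r_0$ false positives.

**Corollary 1.** *Let $1/n\le r_0\le d/2$ and $t=\Phi^{-1}(1-r_0/d)$.*

*(i) In setting (N) with $J=\mathcal N$ and $\omega\le1/C$,*

$$E|\hat I(t)\cap\mathcal N|=\pi_0r_0\{1+O(\omega^{1/3})\},$$

*and the total variation distance from $|\hat I(t)\cap\mathcal N|$ to the Poisson law with mean $\pi_0r_0$ is at most $C(1+r_0)^{3/2}\omega^{1/4}+r_0/d$.*

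*(ii) In setting (A) with $J=I_0$,*

$$P\big(I_0\subseteq\hat I(t)\big)=\prod_{k\in I_0}\Phi(\mu_k-t)+O\big(|I_0|^{3/2}\omega^{1/4}\big).$$

For bounded $r_0$ and $\omega\to0$, the probability of any false positive is therefore $1-e^{-\pi_0r_0}+o(1)$. No resampling is needed.

Independence is compatible with the optimal nonparametric detection rate. For Lipschitz $m_k$ take $p\asymp(n^3L)^{1/5}$, which (A) permits when $L=o(n^{1/18})$ and $L\delta\to0$. By (3) and C2, $\mu_k\ge2\sqrt L$ as soon as $s_k^2\ge C(\sqrt L/n)^{4/5}$. This is the minimax rate for selecting components of smoothness one in the sparse additive white noise model [17]. The condition in [25] is $s_k^2\ge cn^{-\kappa}$ with $\kappa<1/2$.

Next consider the Benjamini–Hochberg rule at a fixed level $\alpha\in(0,1)$. Put $t_j=\Phi^{-1}(1-\alpha j/d)$ and $R=\max\{j:|\hat I(t_j)|\ge j\}$. The rule selects $\hat I(t_R)$, which has $R$ elements, and $\mathrm{FDP}=|\hat I(t_R)\cap\mathcal N|/R$. If there is no such $j$, then $R=\mathrm{FDP}=0$. Let $\mathrm{FDP}^*$ be the same quantity for independent $Z_k^*\sim N(\mu_k,1)$.

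**Theorem 4.** *Let $n,d\to\infty$ with $B$ fixed and $L^3\omega\to0$.*

*(i) In setting (N) with $J=\mathcal N$, for every sequence $u_n\to\infty$,*

$$(\mathrm{FDP}-\pi_0\alpha)\,1\{R\ge u_n\}\to0\quad\text{in probability}.$$

*(ii) In setting (A) with $J=\{1,\dots,d\}$, $Eg(\mathrm{FDP})-Eg(\mathrm{FDP}^*)\to0$ for every continuous $g$ on $[0,1]$. In particular, the false discovery rate is $\pi_0\alpha+o(1)$, whatever the number and strength of the signals.*

Part (i) concerns the realized proportion. Whenever many covariates are selected it is close to its nominal value, even under a strong common factor.

## 5. Discussion

The same locality that lets HT-SIS detect oscillating effects also makes its selections independent. Calculations made for independent normal scores therefore apply to it directly.

The null hypothesis here is marginal. An inactive covariate that is correlated with an active one usually has $\mu_k>0$. Theorem 2 gives its selection probability, but it is not counted as a false positive. Sharpness is proved only for Theorem 1 in setting (N). We do not claim that the power $L^7$ in (A), the power of $r$ in Theorem 2, or the factor $L^3$ in Theorem 4 is optimal. The constants are not explicit, and accuracy in small samples has not been studied.

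## Appendix

Write $\|\cdot\|_q$ for the $L^q$ norm. Besides the inequalities of Hoeffding and McDiarmid, we use the following, in which $c$ is absolute and $q\ge2$.

Let $F$ be a function of independent observations. Let $F^{(j)}$ be its value when observation $j$ is replaced by an independent copy, and let $E'$ average over that copy. Let $H_j$ be independent nonnegative variables. Then, by [4, Chapter 15],

$$\|F-EF\|_q\le c\sqrt q\,\Big\|\sum_jE'(F-F^{(j)})^2\Big\|_{q/2}^{1/2}, \tag{7}$$

$$\Big\|\sum_jH_j\Big\|_q\le2\sum_jEH_j+cq\big\|\max_jH_j\big\|_q . \tag{8}$$

For independent centered $x_i\in[-1,1]$ and symmetric $A$ with zero diagonal, the Hanson–Wright inequality [22] gives

$$Ee^{\lambda x^TAx}\le e^{c\lambda^2\|A\|_F^2}\qquad\text{for }|\lambda|\le1/(c\|A\|_{op}). \tag{9}$$

We also use

$$\varphi(t)/\bar\Phi(t)\le t_++1. \tag{10}$$

Moment bounds with $q$ a large multiple of $L$ give bounds with high probability, uniformly over all indices, by Markov's inequality. Under C1, $np/C\le V_k\le Cnp$. Let $\gamma_{ki}$ be the length of the arc from $U_{ki}$ to the next sample point on the circle $\mathbb R/\mathbb Z$.

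### A.1. Auxiliary lemmas

**Lemma 5.** *Arrange $n-1$ or $n$ points on a cycle, with marks $|x_i|\le2B$, and define $A$ by (1). Let $S_i=(Ax)_i$, and let $\Delta_i$ be the decrease in $x^TAx$ when $i$ is deleted. Write $x_{(u)}$ for the mark at offset $u$ from $i$, and $P_y^\pm=\sum_{u=1}^yx_{(\pm u)}$. Then*

$$S_i=\frac1p\sum_{y=1}^{p-1}(P_y^++P_y^-),\qquad \Delta_i=2x_iS_i-\frac2p\sum_{y=1}^{p-1}x_{(y-p)}P_y^+ . \tag{11}$$

*In particular, $|S_i|+|\Delta_i|\le C\sum_{0<|u|<p}|x_{(u)}|\le Cp$. Deleting or inserting another point changes $S_i$ and $\Delta_i$ by at most $C$, and not at all if that point is at distance at least $p$ from $i$. The values of $S$ at adjacent points differ by at most $C$.*

*Proof.* Deleting $i$ removes $2x_iS_i$. It also raises by $1/p$ the weight of each pair at offsets $-u,v$ with $u,v\ge1$ and $u+v\le p$. This gives (11).

A deletion or insertion to the right of $i$ changes every $P_y^+$ by at most $4B$, and leaves the marks to the left unchanged. The other side is symmetric. Moving to an adjacent point changes every $P_y^\pm$ by at most $4B$. □

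**Lemma 6.** *Assume C1 and $L^3p\le n$, and let $q=ML$. Then $\|S_{ki}\|_q+\|\Delta_{ki}\|_q\le C\sqrt{pq}$, and*

$$\Big\|\sum_i\big\{p^{-2}S_{ki}^4+p^{-2}\Delta_{ki}^4+(n\gamma_{ki})^2\big\}\Big\|_q\le Cn .$$

*Proof.* Condition on $X_{k1},\dots,X_{kn}$. The $\xi_{ki}$ are then independent, centered and bounded. Hoeffding's inequality applied to (11) gives the first bound, for every $q\ge2$. For the last sum in (11), condition also on the marks to the right of $i$.

Divide the cycle into at most $4p$ classes, each consisting of points at mutual distance at least $2p$. Within a class the variables $p^{-2}(S_{ki}^4+\Delta_{ki}^4)$ are independent. Their means are at most $C$, and their maximum has $L^q$ norm at most $Cn^{1/q}q^2\le Cq^2$. Applying (8) and summing over classes gives the bound $C(n+pq^3)\le Cn$.

The scaled spacings $n\gamma_{ki}$, in cyclic order, are distributed as $E_i/\bar E$, where the $E_i$ are independent standard exponentials. These ratios are independent of $\bar E$, and $\|\bar E^2\|_q\ge1$. Hence $\|\sum(n\gamma_{ki})^2\|_q\le\|\sum E_i^2\|_q\le Cn$, again by (8). □

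The next lemma turns the Stein identity into independence. It does not involve the regression model.

**Lemma 7.** *For $a\ge2$ there are $M$ and $C$, depending only on $a$, with the following property. Let $L\ge1$, $|J|\le e^L$ and $e^{-L}\le\varepsilon\le1/C$. Suppose that random variables $Q_k,b_{ki},D_{il}$ satisfy (4) and $\sum_i|b_{ki}|\le e^L$, and that (5) holds with probability at least $1-e^{-ML}$. Let $t_k\le a\sqrt L$ for $k\in J$.*

*(i) If $|K|\le a$, then $P(Q_k>t_k,\ k\in K)=\{1+O(\varepsilon^{1/3})\}\prod_{k\in K}\bar\Phi(t_k)$.*

*(ii) Let $r=1+\sum_{k\in J}\bar\Phi(t_k)$. There is a coupling with independent standard normal $W_k$ such that, with probability at least $1-C(r^5\varepsilon)^{1/3}$,*

$$\max_k|Q_k\vee t_k-W_k\vee t_k|\le C(r^2\varepsilon)^{1/4}/\sqrt L .$$

*Proof.* Let $T$ be a large multiple of $\sqrt L$. Let $\eta=\theta/\sqrt L$, where $\varepsilon^{1/3}\le\theta\le\theta_0$ and $\theta_0$ is a small constant, in particular small enough that $\eta T\le1/12$.

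The symbol $\Re$ denotes a remainder that is $O(e^{-NL})$ for any prescribed $N$, once $T/\sqrt L$ and then $M$ are large enough. Such a remainder absorbs any fixed power of $e^L$. It therefore absorbs $|J|$, $1/\eta$ and $1/\bar\Phi(t_k)$.

Let $\zeta_k$ be independent standard logistic variables, independent of everything else. Let $\psi$ and $\kappa$ be the distribution function and density of $\eta\zeta_k$. For $j=1,2$ we have $|\psi^{(j)}|\le C\eta^{-j}\psi$ and $|\kappa^{(j)}|\le C\eta^{-j}\kappa$. For a function $g$, write $g^*(z)$ for the supremum of $|g(z')|$ over $\|z'-z\|_\infty\le\eta$.

By (4), $E[Q_kF(Q)]=E\sum_ib_{ki}\{F(Q)-F(Q-D_i)\}$. Taylor's formula and (5) give

$$
\begin{aligned}
\big|E[Q_kF(Q)-\partial_kF(Q)]\big|\le{}&\frac{\varepsilon}{L}\sum_lE|\partial_lF(Q)|+\frac{\varepsilon}{L^{3/2}}\sum_{l,l'}E(\partial_l\partial_{l'}F)^*(Q)\\
&+2e^{(1-M)L}\big(\sup|F|+\sup|\partial_kF|\big).
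\end{aligned}\tag{12}
$$

*Step 1: the far tails.* Put $\lambda=T/8$ and $F(z)=1/(1+e^{-\lambda(z_k-4\lambda)})$. For small $\varepsilon$, (12) gives $E[(Q_k-2\lambda)F(Q)]\le\Re$. Also

$$(z_k-2\lambda)F(z)\ge\lambda\,1\{z_k>4\lambda\}-\lambda^{-1}e^{-2\lambda^2}.$$

The same argument applies to $-Q$. Hence $P(|Q_k|>T/2)=\Re$, and so $P(|Q_k+\eta\zeta_k|>T)=\Re$.

*Step 2: separating one coordinate.* Let $G$ be smooth with bounded derivatives, with $|G|\le1$, and not depending on $z_k$. Put

$$\bar G=G^*+\eta\sum_l(\partial_lG)^*+\eta^2\sum_{l,l'}(\partial_l\partial_{l'}G)^* .$$

Choose a twice continuously differentiable $H$ with $H(y)=y^2/2$ for $|y|\le2T$, $|H'|\le3T$ and $0\le H''\le1$. For $|x|\le T$ define

$$f_x(y)=\sqrt{2\pi}\,\kappa(y-x)e^{H(y)},\qquad \rho(x)=E[G(Q)f_x(Q_k)],$$

$$\Psi_0=\sup_{|x|\le T}E[|G(Q)|f_x(Q_k)],\qquad \Psi_1=\sup_{|x|\le T}E[\bar G(Q)f_x(Q_k)].$$

Thus $\rho$ is a smoothed ratio of the $G$-weighted density of $Q_k$ to $\varphi$. We show that it is nearly constant. We have

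$$f_x'(y)-yf_x(y)=-\partial_xf_x(y)+\{H'(y)-y\}f_x(y).$$

The last term vanishes for $|y|\le2T$. For $|y|>2T$ it is $\Re$, because there $f_x(y)\le C\eta^{-1}e^{-|y|/(4\eta)}$. Moreover $(f_x^{(j)})^*\le C\eta^{-j}f_x$ for $j\le2$, and $\sup f_x\le C\eta^{-1}e^{2T^2}$. Applying (12) to $F(z)=G(z)f_x(z_k)$ gives $|\rho'(x)|\le C\varepsilon\theta^{-2}L^{-1/2}\Psi_1+\Re$. Therefore

$$\rho(x)=\rho(0)+O(\varepsilon\theta^{-2}\Psi_1)+\Re. \tag{13}$$

On $[x,x+\eta]$ we have $f_x\ge1/(C\eta\varphi(x))$. So $E[|G(Q)|1\{x\le Q_k\le x+\eta\}]\le C\eta\varphi(x)\Psi_0$. Summing over such intervals and using Step 1, we find that for every $u>0$ whose logarithm is $\eta^{-1}$-Lipschitz,

$$E[|G(Q)|u(Q_k)]\le C\Psi_0\int u\varphi+\Re\sup u. \tag{14}$$

Since $|H(y)-H(x)|\le3T|y-x|$,

$$|\varphi(x)f_x(y)-\kappa(y-x)|\le C\theta\eta^{-1}e^{-|y-x|/(2\eta)}.$$

The right side has integral at most $C\theta\varphi(x)$ against $\varphi(y)\,dy$. Put $\mathcal E=\theta\Psi_0+\varepsilon\theta^{-2}\Psi_1$. By (13) and (14),

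$$E[G(Q)\kappa(Q_k-x)]=\varphi(x)\{\rho(0)+O(\mathcal E)\}+\Re .$$

Integration over $|x|\le T$ gives $\rho(0)=EG(Q)+O(\mathcal E)+\Re$. Consequently, for $|x|\le T$,

$$\rho(x)=EG(Q)+O(\mathcal E)+\Re, \tag{15}$$

$$E[G(Q)\kappa(Q_k-x)]=\varphi(x)\{EG(Q)+O(\mathcal E)\}+\Re. \tag{16}$$

*Step 3: proof of (i).* Take $G=G_K=\prod_{l\in K}\psi(z_l-t_l)$, with $k\notin K$ and $|K|\le a$. Then $\bar G\le CG$, so $\mathcal E\le C\theta\Psi_0$. Here $\Psi_0=\sup\rho$, and (15) yields

$$\Psi_0\le2EG_K(Q)+\Re. \tag{17}$$

Integrate (16) over $x>t_k$ and use induction on $|K|$. This gives

$$EG_K(Q)=\{1+O(\theta)\}\prod_{l\in K}\bar\Phi(t_l). \tag{18}$$

Now $1\{y>0\}\le2\psi(y)$ and $|1\{y>0\}-\psi(y)|\le e^{-|y|/\eta}$. So the probability in (i) differs from $EG_K(Q)$ by at most

$$C\sum_{k\in K}E\big[G_{K\setminus\{k\}}(Q)\,e^{-|Q_k-t_k|/\eta}\big].$$

By (10), $\int e^{-|y-t_k|/\eta}\varphi(y)\,dy\le C\theta\bar\Phi(t_k)$. Hence (14), (17) and (18) bound the last display by $C\theta\prod_{k\in K}\bar\Phi(t_k)$. Take $\theta=\varepsilon^{1/3}$.

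*Step 4: proof of (ii).* Order $J$, and put $O_l=(Q_l+\eta\zeta_l)\vee t_l$. For a measurable $\chi$ with $|\chi|\le1$ and a fixed $x$, take

$$G(z)=E\chi\big(((z_l+\eta\zeta_l)\vee t_l)_{l<k},\,x\big).$$

The law of $(z_l+\eta\zeta_l)\vee t_l$ has an atom $1-\psi(z_l-t_l)$ at $t_l$, and density $\kappa(\cdot-z_l)$ above it. For $j=1,2$, its $j$-th derivative in $z_l$ therefore has total variation at most $C\eta^{-j}\psi(z_l-t_l)$. It follows that

$$\bar G(z)\le C\Big\{1+\sum_{l<k}\psi(z_l-t_l)\Big\}^2 .$$

Expand the square and use $\psi^2\le\psi$. Then (17) and (18), for sets of size at most two, give $\Psi_0\le C$ and $\Psi_1\le Cr^2$, uniformly in $\chi$ and $x$.

Integrating (16) over $x>t_k$ now compares the law of $((O_l)_{l<k},O_k)$ with that of $((O_l)_{l<k},W_k\vee t_k)$, where $W_k$ is independent of $(O_l)_{l<k}$. On the set where the last coordinate exceeds $t_k$, they differ in total variation by at most

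$$C\bar\Phi(t_k)(\theta+r^2\varepsilon\theta^{-2})+\Re .$$

The two laws have the same first marginal, so the same bound holds where the last coordinate equals $t_k$.

Take $\theta=(r^2\varepsilon)^{1/3}$. We may assume $\theta\le\theta_0$, since otherwise the claim is trivial. Replacing the coordinates one at a time shows that $(O_k)$ and $(W_k\vee t_k)$ are within $Cr\theta$ in total variation. Couple them to be equal outside an event of that probability.

It remains to remove the logistic noise. We have

$$|O_k-Q_k\vee t_k|\le\eta|\zeta_k|\,1\{Q_k>t_k-\eta|\zeta_k|\}.$$

By (i) and (10), given $\zeta_k$ the indicator has mean at most $2\bar\Phi(t_k)e^{|\zeta_k|/2}$. So the probability that one of these differences exceeds $2\eta\log(1/\theta)$ is at most $Cr\theta$. Since $\theta\log(1/\theta)\le C\theta^{3/4}$, (ii) follows. □

### A.2. Proofs of lemmas and theorems

**Proof of Lemma 1.** Let $\pi(h)$ be the probability that $|U_{k1}-U_{k2}|_\circ$ and $|U_{l1}-U_{l2}|_\circ$ are both at most $h$. Partition the torus into equal squares with side in $[h/2,h]$, and let $x_u$ be their probabilities. Then $\pi(h)\ge\sum x_u^2$. Since $2x_ux_v\le x_u^2+x_v^2$, it follows that $\pi(jh)\le cj^2\pi(h)$ for $j\ge1$.

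Now take $h=p/n$, so that $\pi(h)=2h\delta_{kl}$. Suppose the larger of the two distances exceeds $jh$. Then $A^k_{12}A^l_{12}>0$ requires one of two arcs of length at least $jh$ to contain fewer than $p$ of the other points. This has probability at most $ce^{-j/c}$. Hence

$$P(A^k_{12}A^l_{12}>0)\le\sum_{j\ge0}ce^{-j/c}\,\pi((j+1)h)\le c'\pi(h).$$

Suppose instead that both distances are at most $h/100$. By Markov's inequality, with probability at least $1/2$ the two short arcs together contain at most $p/25$ other points. Both weights are then at least $1/2$. So $E(A^k_{12}A^l_{12})\ge\pi(h/100)/8\ge\pi(h)/c'$.

Finally, by the Cauchy–Schwarz inequality, the difference of two independent points on the torus has density at most $\iint c_{kl}^2$. Thus $\pi(h)\le4h^2\iint c_{kl}^2$. □

**Proof of Lemma 2.** Given $U_{k1},U_{k2}$ with difference $x\in[0,1]$ modulo 1, the mean of $A^k_{12}$ is $w(x)=g(x)+g(1-x)$, where

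$$g(x)=E\big(1-\{1+\mathrm{Bin}(n-2,x)\}/p\big)_+ .$$

This is a Bernstein polynomial of a convex function, so $w$ is convex. It is also nonnegative and symmetric about $1/2$. Its Fourier coefficient of order $j\ne0$ is

$$(2\pi j)^{-2}\int_0^1w''(x)(1-\cos2\pi jx)\,dx\ge0 .$$

Thus $w$ is positive semidefinite on the circle, and $\mu_k\ge0$.

In the Lipschitz case, two uniform order statistics fewer than $p$ ranks apart have mean squared distance at most $(p/n)^2$. The pairs that join the two ends of the sample have total weight at most $p(p-1)$. Hence

$$\beta_k\le\Lambda^2(p/n)^2+4(p/n)\sup m_k^2 .$$

Since $m_k$ has a zero, $\sup|m_k|^3\le3\Lambda s_k^2$. Young's inequality then bounds the last term by $s_k^2+c\Lambda^2(p/n)^3$.

In the bounded variation case, the squared differences at cyclic lag $u<p$ sum to at most $2u\Lambda^2$. This gives the last claim. □

**Proof of Lemma 3.** The vector $Q-D_i$ does not involve observation $i$, and $S_{ki}$ involves it only through $X_{ki}$. Since $E(\xi_{ki}\mid X_{ki})=0$, (4) follows. Also $\sum_i|b_{ki}|\le C\sqrt{np}\le n\varepsilon\le e^L$.

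By Lemma 6, with high probability $\sum_i|b_{ki}D_{il}D_{il'}|\le C/\sqrt n$ and $|D_{il}|\le C\sqrt{L/n}$. These give the last two bounds in (5). It remains to treat $\Gamma_{kl}=\sum_ib_{ki}D_{il}$.

*The mean.* By (4), $E\Gamma_{kk}=EQ_k^2=1$. For $k\ne l$, let $\Delta_{li}^{-j}$ be $\Delta_{li}$ computed without observation $j$. Conditioning on $X_{kj}$ and all other observations gives $E[A^k_{ij}\xi_{ki}\xi_{kj}\Delta_{li}^{-j}]=0$. By Lemma 5, $|\Delta_{li}-\Delta_{li}^{-j}|\le C\,1\{A^l_{ij}>0\}$. Lemma 1 therefore gives

$$|E\Gamma_{kl}|\le\frac C{np}\sum_{i\ne j}P(A^k_{ij}A^l_{ij}>0)\le C\delta .$$

*The fluctuation.* Here $k=l$ is allowed. Let $F=\sum_i\xi_{ki}S_{ki}\Delta_{li}$, and put

$$w_i=1+\frac{|S_{ki}|+|\Delta_{li}|}{\sqrt p},\qquad g_i=w_i+\frac1p\sum_{i':\ \operatorname{dist}_k(i,i')\wedge\operatorname{dist}_l(i,i')\le2p}w_{i'} .$$

Replace observation $j$ by a new one. Let $j_k$ and $j_l$ be the original observations that immediately precede the new one in the two cyclic orders.

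By Lemma 5, a term of $F$ with $i\ne j$ changes by at most $C\sqrt p\,w_i$. It changes only if $i$ is within distance $2p$ of $j$, $j_k$ or $j_l$ in one of the two orders. The term $i=j$ is at most $Cp^{3/2}w_j$ in absolute value before the replacement, and at most $Cp^{3/2}w_{j_k}$ after it. Thus

$$|F-F^{(j)}|\le Cp^{3/2}(g_j+g_{j_k}+g_{j_l}).$$

Given the data, $j_k=i$ with probability $\gamma_{ki}$, and similarly for $j_l$. Jensen's inequality gives $\sum g_i^4\le C\sum w_i^4$. Hence

$$\sum_jE'(F-F^{(j)})^2\le Cp^3\sum_i(1+n\gamma_{ki}+n\gamma_{li})g_i^2\le Cp^3\sum_i\{w_i^4+(n\gamma_{ki})^2+(n\gamma_{li})^2\}.$$

By (7) and Lemma 6, with high probability $|F-EF|\le C\sqrt{Lp^3n}$. Dividing by $\sqrt{V_kV_l}$ gives $|\Gamma_{kl}-E\Gamma_{kl}|\le C\sqrt{Lp/n}$. □

**Proof of Lemma 4.** Assume $EY=0$ and drop the index $k$. All bounds below hold with high probability, uniformly in $k$. Since the row sums of $A$ are constant,

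$$e^TAe=\xi^TA\xi+2m^TA\xi+m^TAm-(p-1)n\bar Y^2 .$$

We have $n\bar Y^2\le CL$, and $|Q|\le C\sqrt L$ by (9). If $|m_k|\le1/n$, as in (N), the two middle terms are $O(p)$.

In setting (A), take $q=ML$. By (8), $\|m^Tm\|_q\le C(ns^2+L)$. Conditionally on the covariate, Hoeffding's inequality gives $|m^TA\xi|\le Cp\sqrt{L\,m^Tm}$.

For $F=m^TAm$, Lemma 5 bounds the effect of a replacement by $C\sum|m_i|$, summed over the points within distance $2p$ of $j$ or $j_k$. By the Cauchy–Schwarz inequality,

$$\sum_jE'(F-F^{(j)})^2\le Cp^2\big(1+\max_in\gamma_i\big)\,m^Tm .$$

Since $P(n\gamma_i>x)\le e^{-x/2}$, we have $\|\max_in\gamma_i\|_q\le CL$. So (7) gives $|F-EF|\le CpL\sqrt{ns^2+L}$.

Put $y=s^2\sqrt{np/L}$. In both settings we have shown that

$$e^TAe/\sqrt V=Q+\mu+O\big(\omega L^{-1/2}(1+\sqrt y)\big). \tag{19}$$

Next, $\hat V$ differs from $2\sum A_{ij}^2Y_i^2Y_j^2$ by at most $Cnp|\bar Y|$. The mean of this sum lies between $V$ and $V+Cnps^2$. Replacing one observation changes the sum by at most $Cp$, because $O(p)$ terms are removed or added and $O(p^2)$ weights change by $O(1/p)$. By McDiarmid's inequality,

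$$\hat V/V=1+O\big(s^2+\sqrt{L/n}\big),\qquad 1/2\le\hat V/V\le C. \tag{20}$$

Let $C_1$ be a large constant. If $y>C_1$, then C2 and (3) give $\mu\ge y\sqrt L/C$. By (19) and (20), both $Z$ and $\mu+Q$ then exceed $(a+1)\sqrt L$, and their truncations agree. If $y\le C_1$, then $\mu\le C\sqrt L$, and (19) and (20) give $|Z-\mu-Q|\le C\omega/\sqrt L$. This proves the lemma.

For Remark 1, (2) shows that

$$\frac{\sqrt n\,T_k}{\sqrt{\hat v_k}}=\frac{\{1+O(1/n)\}e^TAe+O(1)}{\sqrt{2na_p\hat\tau_k}} .$$

Put $\tau=E\sigma_k^4(X_k)$. Conditioning on the covariate and using bounded variation gives $E\hat\tau_k=\tau+O(1/n)$ and $V=2na_p\{\tau+O(p/n)\}$. One replacement changes $\hat\tau_k$ by $O(1/n)$. Thus $2na_p\hat\tau_k/V=1+O(\sqrt{L/n}+p/n)$, which can be used in place of (20). □

**Proof of Theorem 1.** Let $x=C\omega/\sqrt L$. By Lemma 4, up to an error $e^{-ML}$, the probability in (6) lies between the two values $P(Q_k>t_k-\mu_k\pm x,\ k\in K)$. Since $\mu_k\ge0$, these thresholds are at most $(a+1)\sqrt L$.

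Apply Lemmas 3 and 7(i) with $a+1$ in place of $a$, noting that $\varepsilon\le C\omega$. By (10), a shift by $x$ changes each normal tail by a factor $1+O(\omega)$. The product of the tails is at least $e^{-a^3L}/C$, so the error $e^{-ML}$ is absorbed when $M$ is large. □

**Proof of Theorem 2.** We may assume $\vartheta\le1/C$. Apply Lemmas 3 and 7(ii) with $t_k=t-\mu_k-L^{-1/2}$. By (10), this shift increases $r$ by at most a constant factor. Put $Z_k^*=\mu_k+W_k$.

Truncate $Z_k$ and $Z_k^*$ to $[t-L^{-1/2},(a+1)\sqrt L]$. By Lemmas 4 and 7(ii), with probability at least $1-C\vartheta$ the truncated values differ, for every $k$, by at most

$$x=C(r^2\omega)^{1/4}/\sqrt L=C\vartheta/(r\sqrt L).$$

The two selected sets then agree unless some $Z_k^*$ lies in $[t-x,t+x]$. By (10), this has probability at most $Crx\sqrt L\le C\vartheta$. □

**Proof of Theorem 3.** Sufficiency is Theorem 1. For necessity, we compare upper and lower bounds on a moment generating function. Put $T=\min\{\sqrt L,(n/p)^{1/6}\}$, which tends to infinity, and $\lambda=c_0T$ with $c_0$ a small constant. Here $V_k=V=2na_p$. Let

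$$Z_k'=e^TA^ke/\sqrt V=Q_k-(p-1)n\bar Y^2/\sqrt V .$$

*Upper bound.* We have $e_i^2=1-2\bar YY_i+\bar Y^2$, and the squared weights have constant row sums. Hence $\hat V_k=V\{1+O(\bar Y^2)\}$. Also $P(\bar Y^2>4T^2/n)\le2e^{-2T^2}$ and $T^4/n\to0$. So the assumed factorization holds for the $Z_k'$ at thresholds in $[-T,T]$.

By (9), $P(Z_k'>t)^{1/2}\le\min(1,e^{C\lambda^2-2\lambda t})$. For $|K|\le2$, write

$$Ee^{\lambda\sum_{k\in K}Z_k'}=\int P(Z_k'>t_k,\ k\in K)\prod_{k\in K}\lambda e^{\lambda t_k}\,dt_k .$$

Bound the joint probability by the product of the square roots of the marginal probabilities. This shows that the region outside $[-T,T]^K$ contributes $O(e^{2C\lambda^2-\lambda T})$, which is $o(1)$ for small $c_0$. Therefore

$$Ee^{\lambda\sum_{k\in K}Z_k'}\le\{1+o(1)\}e^{|K|\lambda^2/2}. \tag{21}$$

*Lower bound.* Condition on the covariates. Then $\lambda\sum_{k\in K}Q_k=\sum_{i<j}w_{ij}Y_iY_j$, where $w_{ij}=2\lambda\sum_{k\in K}A^k_{ij}/\sqrt V\ge0$. The row sums of $w$ are $O(\lambda\sqrt{p/n})=o(1)$, and $\sum w_{ij}^4=o(1)$. Expanding $e^{wy}=\cosh w\,(1+y\tanh w)$ for $y=\pm1$ gives

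$$E\big[e^{\sum_{i<j}w_{ij}Y_iY_j}\mid\mathbf X_1,\dots,\mathbf X_n\big]=\prod_{i<j}\cosh w_{ij}\ \sum_{\mathcal G}\prod_{ij\in\mathcal G}\tanh w_{ij}. \tag{22}$$

The sum is over graphs $\mathcal G$ in which every degree is even, and all its terms are nonnegative.

Under the law of the responses tilted by this exponential, the mean of $Y_iY_j$ is at most the sum of $\prod\tanh w$ over self-avoiding paths from $i$ to $j$. This is Fisher's bound [15]. It follows by removing such a path from each graph whose odd vertices are $i$ and $j$. The tilted mean of $n\bar Y^2$ is therefore at most 2 for large $n$. By Jensen's inequality, replacing $Q_k$ by $Z_k'$ multiplies (22) by at least $e^{-C\lambda\sqrt{p/n}}=1-o(1)$.

For $|K|=1$, the product of hyperbolic cosines is $e^{\lambda^2/2+o(1)}$. Keep only the empty graph and the triangles. Since $\operatorname{tr}\{(A^k)^3\}\ge np^2/C$, the left side of (21) is at least

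$$\{1-o(1)\}e^{\lambda^2/2}\big(1+C^{-1}\lambda^3\sqrt{p/n}\big).$$

Hence $\lambda^3\sqrt{p/n}\to0$. This means that $L^3p/n\to0$, and that eventually $\lambda=c_0\sqrt L$.

For $K=\{k,l\}$, keep only the empty graph. The product of hyperbolic cosines is

$$\exp\Big\{\lambda^2+\frac{\lambda^2}{na_p}\sum_{i,j}A^k_{ij}A^l_{ij}+o(1)\Big\}.$$

By Jensen's inequality and Lemma 1, its mean is at least $\exp\{\lambda^2+\lambda^2\delta_{kl}/C+o(1)\}$. Taking the pair with the largest overlap in (21) gives $L\delta\to0$. □

**Proof of Corollary 1.** Here $0\le t\le\sqrt{2L}$. The expectation in (i) follows from Theorem 1 with $|K|=1$. The other statements follow from Theorem 2, together with the fact that a binomial law with success probability $r_0/d$ is within $r_0/d$, in total variation, of the Poisson law with the same mean. □

**Proof of Theorem 4.** Put $N(t)=\sum_{k\in J}\bar\Phi(t-\mu_k)$ and $\hat N(t)=|\hat I(t)\cap J|$. For large $n$, all $t_j$ lie in $[-2\sqrt L,2\sqrt L]$. On this interval Theorem 1 gives

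$$E\{\hat N(t)-N(t)\}^2\le2N(t)+C\omega^{1/3}N(t)^2 .$$

Let $\gamma\in(0,1)$ and $u\ge1$. Take a grid consisting of the endpoints and of points at which successive values $y$ of $N$ increase by $\gamma(y\vee u)/4$. It has at most $C_\gamma L$ points. Chebyshev's inequality on the grid, and monotonicity between grid points, give

$$P\Big(\sup_{|t|\le2\sqrt L}\frac{|\hat N(t)-N(t)|}{N(t)\vee u}>\gamma\Big)\le C_\gamma\big(u^{-1}+L\omega^{1/3}\big). \tag{23}$$

The same bound holds in the independent model.

(i) For $J=\mathcal N$ we have $N(t_R)=\pi_0\alpha R$. Apply (23) with $u=u_n$.

(ii) Let $J=\{1,\dots,d\}$. Since $\mu_k\ge0$, the ratio $N(t_j)/j$ is nonincreasing in $j$. It suffices to argue along a subsequence on which this ratio converges, for every fixed $j$, to some $\nu_j\in[\alpha,\infty]$.

We use the following consequence of Theorem 2. If $\nu_u<\infty$, the two models can be coupled so that their selected sets at $t_1,\dots,t_u$ all agree with probability tending to one. Indeed, the truncated scores differ by $o(L^{-1/2})$. By (10), the probability that some $Z_k^*$ is that close to one of these thresholds tends to zero.

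*Case 1: $\nu_j<1$ for some $j$.* By monotonicity and (23), $\limsup_nP(R>u)\to0$ as $u\to\infty$, in both models. The coupling then shows that the laws of the two selected sets merge in total variation.

*Case 2: $\nu_j\ge1$ for all $j$.* We show that $R\to\infty$ in probability in both models. The argument for (i) then gives $\mathrm{FDP}-\pi_0\alpha\to0$ and $\mathrm{FDP}^*-\pi_0\alpha\to0$ in probability.

If some $\nu_j=\infty$, then $\hat N(t_j)\to\infty$ in probability by (23), and the claim follows. Suppose that all $\nu_j$ are finite, and work in the independent model. Put $q_k(j)=\bar\Phi(t_j-\mu_k)\ge\alpha j/d$. Condition on the selected sets at $t_1,\dots,t_j$, and suppose that the count at $t_j$ is below $j$.

For fixed $j'>j$, the covariates not yet selected exceed $t_{j'}$ independently, with probabilities between $q_k(j')-q_k(j)$ and $q_k(j')$. The count at $t_{j'}$ thus has conditional mean at least $j'-j\nu_j-o(1)$. Only boundedly many $q_k(j')$ exceed $1/2$, and $d\to\infty$. So its conditional variance is at least $(\alpha j'-j\nu_j)/2-o(1)$. By the Berry–Esseen theorem, if $j'$ and then $n$ are large, this count reaches $j'$ with conditional probability at least $1/3$.

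Starting from any $u$, we obtain fixed indices $u=j_0<\dots<j_i$ at which the counts all fall short with probability at most $(2/3)^i$, for large $n$. The coupling transfers this bound to the data, up to $o(1)$. Since $i$ is arbitrary, $P(R<u)\to0$ in both models.

Finally, $E\,\mathrm{FDP}^*=\pi_0\alpha$ for independent statistics with uniform null p-values [2]. □
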